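\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\diiv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{Optimal control with rough polyharmonic splines:\\
sharp dependence on the contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rough polyharmonic splines (RPS) give a coarse space, built from point values,
for optimal control problems governed by elliptic equations with $L^\infty$
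coefficients. We determine how the accuracy of the global RPS space depends on
the contrast, for symmetric coefficients with eigenvalues in $[1,\kappa]$ on a
bounded convex domain. For quasi-uniform nodes of spacing $H$, the worst-case
energy error for $L^2$ data is of order $H$ in two dimensions, uniformly in
$\kappa$. In three dimensions it is of exact order
$\min\{1,H\sqrt{\ln(e\kappa)}\}$. This order is attained on every quasi-uniform
node set, by a scalar two-phase coefficient that depends on the nodes. Conversely,
for every coefficient there exists a displacement of the nodes by a fraction of
their spacing which removes the logarithm. The upper and lower bounds carry over
to the control problem. The analysis rests on a logarithmic local maximum estimate,
which also gives the optimal constant $C\sqrt\kappa$ in the three-dimensional
$L^2$--$L^\infty$ estimate of De Giorgi.
\end{abstract}

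\section{Introduction}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded convex domain. Our subject is the
coarse scale approximation of the optimal control problem (OCP)
\begin{equation}\label{eqn:ocp}
\min_{u\in K}\ g(y)+h(u)\qquad\text{subject to}\qquad
\begin{cases}
-\diiv(a(x)\nabla y)=f+Bu&\text{in }\Omega,\\
y=0&\text{on }\partial\Omega .
\end{cases}
\end{equation}
The state $y$ lies in $V=H^1_0(\Omega)$. The control $u$ lies in a nonempty closed
convex subset $K$ of $U=L^2(\Omega_U)$. The linear operator $B:U\to L^2(\Omega)$
has norm $C_B<\infty$, and $f\in L^2(\Omega)$. By the \emph{model problem} we mean
the case
\[
\Omega_U=\Omega,\qquad B=I,\qquad g(y)=\tfrac12\|y-y_d\|^2,\qquad
h(u)=\tfrac12\|u\|^2,
\]
where $y_d\in L^2(\Omega)$ and $\|\cdot\|$ is the $L^2$ norm. Typical admissible
sets are given by constant pointwise bounds on $u$, or by $\int_\Omega u\ge0$.

Three assumptions are in force throughout.

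(A1) The matrix $a(x)$ is measurable and symmetric, and for some $\kappa\ge1$,
\[
|\xi|^2\le \xi^Ta(x)\xi\le\kappa|\xi|^2\qquad
\text{for all }\xi\in\R^d\text{ and a.e. }x .
\]
Thus the lower ellipticity constant is normalized to one, and $\kappa$ bounds the
contrast.

(A2) The functionals $g$ on $L^2(\Omega)$ and $h$ on $U$ are convex and
differentiable. Their derivatives have Lipschitz constants $L_g$ and $L_h$.

(A3) There is $M_h>0$ with $(h'(u)-h'(\tilde u),u-\tilde u)\ge M_h\|u-\tilde u\|^2$
for all $u,\tilde u\in U$.

\medskip
Numerical homogenization replaces $V$ by a small precomputed space adapted to $a$.
Chen, Zeng, Liu and Zhang \cite{CZLZ} applied two such spaces to \eqref{eqn:ocp}.
The first is the RPS space of Owhadi, Zhang and Berlyand \cite{OZB}, whose degrees
of freedom are point values. The second is the generalized (GRPS) space
\cite{Owhadi,LZZ}, whose degrees of freedom are cell averages. For both, the error
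bound in \cite{CZLZ} is of first order in the coarse mesh size, with a constant that
depends on $\kappa$. The related localized orthogonal decomposition was later
analyzed for control constrained problems in \cite{BGS}.

The experiments in \cite{CZLZ} show similar accuracy for the two spaces at moderate
contrast. For the SPE10 benchmark, where $\kappa$ exceeds $10^7$, only GRPS is
tested. This suggests a question: \emph{are point values as good as averages when
the contrast is large?}

For averages the situation is understood. The energy error of the global GRPS space
is controlled by the ordinary Poincar\'e inequality, so its bound does not involve
$\kappa$ \cite[Theorem 3.1]{LZZ}. The contrast enters through the localization of
the basis; see \cite{PS,HM} for this issue. For point values, the global space
already relies on a higher order Poincar\'e inequality. Its constant is obtained in
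\cite[Lemma 3.1]{OZB} by compactness, with no information on its growth in $\kappa$.
The best quantitative substitute known to us is the local boundedness estimate of
Bella and Sch\"affner \cite{BS1,BS2}; see \cite{AAKT} for recent results under
coarse ellipticity. In three dimensions, the proof of \cite[Lemma 3]{BS2} would lead
to an error bound $C_\ve\kappa^\ve H$ for each $\ve>0$. We know of no earlier result
showing that the RPS error depends on $\kappa$ at all.

This paper answers the question for the global basis. Let $\eta(a,X)$ be the largest
energy error of the RPS Galerkin method with nodes $X$, over right hand sides of unit
$L^2$ norm. For every quasi-uniform $X$ of spacing $H$ we prove
\begin{equation}\label{eqn:law}
\sup_{a\text{ satisfying (A1)}}\eta(a,X)\ \asymp\
\begin{cases}
H,&d=2,\\
\min\{1,H\sqrt{\ln(e\kappa)}\},&d=3,
\end{cases}
\end{equation}
with constants depending only on $\Omega$ and the quasi-uniformity ratio. So in the
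plane point values are as robust as averages. In three dimensions no node set chosen
in advance is robust, but the loss is only the square root of a logarithm. We also
show that the loss disappears after a small, coefficient dependent displacement of
the nodes. The corresponding statements for \eqref{eqn:ocp} are
Theorems~\ref{thm:ocp} and~\ref{thm:ocplower}.

Several ideas come from elsewhere. The upper bound uses De Giorgi's iteration with
cutoffs concentrated on good spheres, as in \cite{BS1,BS2}. We use an inequality of
Trudinger type on the spheres, and this also closes the gap in the exponent left for
$d=3$ in \cite[Proposition 1]{BS2}. The lower bound uses thin conducting wires. Such
wires are known to produce nonlocal homogenization limits in three dimensions
\cite{CS}, while in the plane the limits stay local \cite{BC}. The additional task
here is to make a solution vanish exactly at all the prescribed nodes. The displaced
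nodes come from the theorem of Marcus, Spielman and Srivastava \cite{MSS}, which is an
established tool in sampling theory \cite{DKU}.

In \S\ref{sec:ocp} we reduce the error of the control problem to $\eta$. In
\S\ref{sec:rps} we recall the RPS space and state the main results. The upper bounds
are proved in \S\ref{sec:conv} and the lower bounds in \S\ref{sec:example}. Remaining
questions are collected in \S\ref{sec:concl}.

\subsubsection*{Notation}
We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\|\cdot\|_E$ for the norm of
$L^2(E)$, $|E|$ for the measure of $E$, and $\av{v}{E}$ for the mean of $v$ over $E$.
The open ball with center $x$ and radius $r$ is $\Ba(x,r)$. We put
$\Ba_r=\Ba(0,r)$ and $S_r=\partial\Ba_r$. The Friedrichs constant $C_F$ satisfies
$\|v\|\le C_F\|\nabla v\|$ on $V$. Unless stated otherwise, the positive constants
$C$ and $c$ depend at most on $\Omega$. They never depend on $a$, $\kappa$ or the
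nodes. Finally,
\[
\omega:=1\quad\text{if }d=2,\qquad\qquad \omega:=\ln(e\kappa)\quad\text{if }d=3 .
\]

\section{Formulation of the Optimal Control Problem}\label{sec:ocp}

Put $a(y,v)=\int_\Omega a\nabla y\cdot\nabla v$ and $\|v\|_a^2=a(v,v)$. By (A1),
$\|\nabla v\|\le\|v\|_a$. Let $A=-\diiv(a\nabla\cdot)$, and let
$T:L^2(\Omega)\to V$ be its solution operator. Problem \eqref{eqn:ocp} has a unique
solution. Together with the co-state $p$, it is characterized by
\begin{equation}\label{eqn:opt}
y=T(f+Bu),\qquad p=Tg'(y),\qquad
(h'(u)+B^*p,\tilde u-u)\ge0\quad\forall\tilde u\in K .
\end{equation}

Let $V_H\subset V$ be finite dimensional. The Galerkin operator
$T_H:L^2(\Omega)\to V_H$ is defined by $a(T_H\rho,v)=(\rho,v)$ for all $v\in V_H$.
Let $K_H\subset K$ be nonempty, closed and convex. The discrete solution, with
$u_H\in K_H$, is determined by
\begin{equation}\label{eqn:optH}
y_H=T_H(f+Bu_H),\qquad p_H=T_Hg'(y_H),\qquad
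(h'(u_H)+B^*p_H,\tilde u-u_H)\ge0\quad\forall\tilde u\in K_H .
\end{equation}

The quality of $V_H$ is measured by
\[
\eta:=\sup_{\|\rho\|=1}\|T\rho-T_H\rho\|_a\le C_F .
\]
The operator $T-T_H$ is compact and self-adjoint on $L^2(\Omega)$. Galerkin
orthogonality gives $((T-T_H)\rho,\rho)=\|(T-T_H)\rho\|_a^2$. Hence $\eta^2$ is both
its norm and its largest eigenvalue. The quality of $K_H$ and the size of the data are
measured by
\[
\delta_U^2:=\inf_{\tilde u\in K_H}
\big\{\|\tilde u-u\|^2+(h'(u)+B^*p,\tilde u-u)\big\},
\qquad R:=\|f+Bu\|+\|g'(y)\| .
\]
The next lemma is the classical perturbation argument \cite{Falk,Hinze}. We give the
proof to show that $\kappa$ does not enter.

\begin{lem}\label{lem:abstract}
With $C$ depending only on $C_F,C_B,L_g,L_h$ and $M_h$,
\[
\|u-u_H\|\le C(\eta^2R+\delta_U),\qquad
\|y-y_H\|_a+\|p-p_H\|_a\le C(\eta R+\delta_U).
\]
\end{lem}

\begin{proof}
Let $G(v)=h'(v)+B^*Tg'(T(f+Bv))$, and define $G_H$ in the same way with $T_H$. Both
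$T$ and $T_H$ have norm at most $C_F$ from $L^2(\Omega)$ to $(V,\|\cdot\|_a)$.
Therefore $G_H$ has Lipschitz constant at most $C$, and
$\|G(u)-G_H(u)\|\le C\eta^2R$. By (A2) and (A3), $G_H$ is strongly monotone with
constant $M_h$. For $\tilde u\in K_H$, the two variational inequalities give
\begin{align*}
M_h\|u_H-u\|^2&\le(G_H(u_H)-G_H(u),u_H-u)\\
&\le(G_H(u_H),\tilde u-u)+(G(u)-G_H(u),u_H-u)\\
&\le(G(u),\tilde u-u)+C(\|u_H-u\|+\eta^2R)\|\tilde u-u\|+C\eta^2R\|u_H-u\| .
\end{align*}
Young's inequality proves the first estimate. The second follows from
\begin{align}
y-y_H&=(T-T_H)(f+Bu)+T_HB(u-u_H),\label{eqn:ysplit}\\
p-p_H&=(T-T_H)g'(y)+T_H(g'(y)-g'(y_H)),\nonumber
\end{align}
together with $\eta\le C_F$.
\end{proof}

\begin{remark}\label{rem:control}
For the variational discretization $K_H=K$ of \cite{Hinze}, we have $\delta_U=0$. In
\cite{CZLZ}, $K_H$ consists of the admissible controls that are constant on convex
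cells of diameter at most $H_U$. Consider this choice for the model problem, with
constant pointwise bounds or with $\int_\Omega u\ge0$. Then $u$ is a truncation of
$-p$, or differs from $-p$ by a constant. Thus
$\|\nabla u\|\le\|\nabla p\|\le C_FR$. The cellwise average $\Pi u$ is admissible, and
$(u+p,\Pi u-u)=((I-\Pi)(u+p),\Pi u-u)$. It follows that $\delta_U\le CH_UR$,
uniformly in $\kappa$.
\end{remark}

\section{Rough Polyharmonic Splines at High Contrast}\label{sec:rps}

Let $D(A)=\{v\in V: Av\in L^2(\Omega)\}$, with the norm $\|Av\|$. Since $d\le3$, the
De Giorgi--Nash theorem \cite[Theorem 8.24]{GT} shows that bounded subsets of $D(A)$
are bounded and uniformly H\"older continuous on compact subsets of $\Omega$. For fixed
$\kappa$ this holds uniformly in $a$. We use this fact only qualitatively.

For a set $X=\{x_1,\dots,x_N\}\subset\Omega$ of nodes, define the mesh norm and the
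separation by
\[
H:=\max_{x\in\overline\Omega}\dist(x,X\cup\partial\Omega),\qquad
q:=\min\Big\{\min_{i\ne j}|x_i-x_j|,\ \dist(X,\partial\Omega)\Big\}.
\]
One always has $q\le2H$. Quasi-uniformity means that $H/q$ is bounded.

The RPS basis function $\phi_i$ minimizes $\|A\phi\|$ among all $\phi\in D(A)$ with
$\phi(x_j)=\delta_{ij}$. From now on,
\[
V_H:=\operatorname{span}\{\phi_1,\dots,\phi_N\},\qquad
V_f:=\{v\in D(A): v=0\text{ on }X\},
\]
and $\eta=\eta(a,X)$ refers to this $V_H$. By \cite[Theorem 2.5]{OZB},
\begin{equation}\label{eqn:orth}
(A\phi,Av)=0\qquad\text{for all }\phi\in V_H,\ v\in V_f .
\end{equation}
Let $\sigma=\sigma(a,X)$ be the best constant in the higher order Poincar\'e
inequality
\[
\|v\|\le\sigma^2\|Av\|\qquad\text{for all }v\in V_f .
\]
For $z\in D(A)$, put $z_{\rm I}=\sum_iz(x_i)\phi_i$. Then $z-z_{\rm I}\in V_f$, and
\eqref{eqn:orth} gives $\|A(z-z_{\rm I})\|\le\|Az\|$. Since
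$\|v\|_a^2\le\|v\|\,\|Av\|$ on $D(A)$, we obtain
\begin{equation}\label{eqn:interp}
\|z-z_{\rm I}\|\le\sigma^2\|Az\|,\qquad
\|z-z_{\rm I}\|_a\le\sigma\|Az\|,\qquad
\eta\le\sigma\le C_F .
\end{equation}

We can now state the main results.

\begin{thm}[Accuracy of the RPS space]\label{thm:upper}
For every coefficient satisfying {\rm(A1)} and every node set,
\[
\eta(a,X)\le\sigma(a,X)\le C\min\{1,H\sqrt\omega\}.
\]
\end{thm}

\begin{thm}[Sharpness on every node set]\label{thm:lower}
Let $d=3$. For every node set $X$ and every $\kappa\ge1$, there are a scalar
coefficient $a$ with values in $\{1,\kappa\}$ and a nonzero $\rho\in L^2(\Omega)$
such that
\begin{equation}\label{eqn:lower}
\|\nabla(T\rho-T_H\rho)\|\ge c\min\{1,q\sqrt{\ln(e\kappa)}\}\,\|\rho\| .
\end{equation}
Moreover, for $a\equiv1$ one has $\eta(a,X)\ge cH$ in both dimensions.
\end{thm}

These two theorems give \eqref{eqn:law}. Note that the lower bound holds already in
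the unweighted $H^1$ norm. The coefficient in Theorem~\ref{thm:lower} is chosen after
the nodes. When the order is reversed, the logarithm can be avoided.

\begin{thm}[Displaced nodes]\label{thm:shift}
Let $d=3$, let $X$ be a node set, and let $0<\ve\le q/4$. For every coefficient
satisfying {\rm(A1)} there is a set $\tilde X=\{\tilde x_1,\dots,\tilde x_N\}$ with
$|\tilde x_i-x_i|\le\ve$ and
\[
\eta(a,\tilde X)\le\sigma(a,\tilde X)\le CH\sqrt{H/\ve}.
\]
\end{thm}

If $X$ is quasi-uniform and $\ve=q/4$, then $\tilde X$ is quasi-uniform too, and its
error is $O(H)$ uniformly in $\kappa$. The existence of some good set of $N$ nodes
also follows from the general sampling theorem of \cite{DKU}, since the eigenvalues
of $A$ dominate those of $-\Delta$. Theorem~\ref{thm:shift} adds that the nodes can be
found one in each of $N$ prescribed small balls. The factor $\sqrt{H/\ve}$ is the one
that occurs for averages over sets of size $\ve$ in \cite{CH}.

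\begin{remark}
The number $\sigma^2$ is the smallest worst-case $L^2$ error of any method, linear or
not, that recovers $z$ from $z|_X$ under the prior $\|Az\|\le1$. Indeed, $v$ and $-v$
give the same data when $v\in V_f$, and $z_{\rm I}$ attains the bound by
\eqref{eqn:interp}. For quasi-uniform point sensors in three dimensions, this error is
therefore of exact order $\min\{1,H^2\ln(e\kappa)\}$ in the worst medium.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Pointwise estimates}

We begin with Stampacchia's bound \cite{St}, which needs only the lower ellipticity
constant.

\begin{lem}\label{lem:stamp}
Let $E\subset\Omega$ be open, and let $v\in H^1_0(E)$ satisfy $Av\in L^2(E)$. For
every $k\ge0$,
\[
\|v\|_{L^\infty(E)}\le k+C\,|\{|v|>k\}|^{2/d-1/2}\,\|Av\|_E,
\]
where $C$ depends only on $d$.
\end{lem}

\begin{proof}
For $t\ge0$ put $w_t=(|v|-t)_+$, $\mu(t)=|\{|v|>t\}|$ and $F(t)=\int_Ew_t$. Testing
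with $\operatorname{sgn}(v)w_t$ gives
$\|\nabla w_t\|_E^2\le\|Av\|_E\|w_t\|_E$. The Faber--Krahn inequality gives
$\|w_t\|_E\le C\mu(t)^{1/d}\|\nabla w_t\|_E$. Hence
\[
F(t)\le C\|Av\|_E\,\mu(t)^\beta,\qquad \beta=\tfrac12+\tfrac2d>1 .
\]
As $F'=-\mu$ almost everywhere, the function $F^{1-1/\beta}$ decreases at a rate of at
least $c\|Av\|_E^{-1/\beta}$ while it is positive. So $F$ vanishes at
$k+C\|Av\|_E^{1/\beta}F(k)^{1-1/\beta}$. Inserting the bound for $F(k)$ completes the
proof.
\end{proof}

On a two-dimensional sphere, truncation reduces the $L^2$ norm at a Gaussian rate.

\begin{lem}\label{lem:sphere}
There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Let
$S_r\subset\R^3$ with $\frac12\le r\le1$, and let $w\ge0$ satisfy
$\|w\|_{H^1(S_r)}^2\le E$, where $E>0$. Then for all $\delta>0$,
\[
\|(w-\delta)_+\|_{S_r}^2\le C_1e^{-c_1\delta^2/E}\,\|w\|_{S_r}^2 .
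\]
\end{lem}

\begin{proof}
The inequality
\[
\|w\|_{L^s}\le C_0\sqrt s\,\|w\|_{L^2}^{2/s}\|w\|_{H^1}^{1-2/s},
\qquad 2\le s<\infty,
\]
holds on $\R^2$ with $C_0$ independent of $s$ \cite{Oz}. A fixed partition of unity
transfers it to $S_r$. Take $s=\delta^2/(e^2C_0^2E)$. If $s\le2$, then $\delta^2/E$ is
bounded and the claim is trivial. If $s>2$, then
$(w-\delta)_+^2\le\delta^{2-s}w^s$, and so
\[
\|(w-\delta)_+\|_{S_r}^2
\le C_0^2s\,\big(C_0^2sE/\delta^2\big)^{(s-2)/2}\|w\|_{S_r}^2
=C_0^2s\,e^{2-s}\|w\|_{S_r}^2\le Ce^{-s/2}\|w\|_{S_r}^2 .\qedhere
\]
\end{proof}

The following estimate is the source of the logarithm.

\begin{thm}[Logarithmic local maximum estimate]\label{thm:local}
Let $a$ satisfy {\rm(A1)} in $\Ba_1\subset\R^3$. Let $\psi\in H^1(\Ba_1)$ satisfy
$A\psi\le0$ weakly, with $\psi_+\not\equiv0$. Put
$J=\|\psi_+\|_{H^1(\Ba_1)}^2$ and $Y=\kappa\|\psi_+\|_{\Ba_1}^2$. Then, with an
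absolute constant $C$,
\[
\esssup_{\Ba_{1/2}}\psi_+^2\le CJ\ln(e+Y/J)\le CJ\ln(e+\kappa).
\]
\end{thm}

\begin{proof}
For $j\ge0$ put $r_j=\frac12+2^{-j-1}$ and $E_j=16\cdot4^{-j}J$. Define
$\delta_j>0$ by
\begin{equation}\label{eqn:deltaj}
c_1\delta_j^2/E_j=\ln\big(2^{11}C_1\,32^{j}\,(e+Y/J)\big).
\end{equation}
Let $k_0=0$, $k_{j+1}=k_j+\delta_j$ and $w_j=(\psi-k_j)_+$. We show by induction that
\begin{equation}\label{eqn:induct}
\|w_j\|_{H^1(\Ba_{r_j})}^2\le8^{-j}J .
\end{equation}
For $j=0$ this is the definition of $J$. Assume it for some $j$. Let $\mathcal G$ be
the set of radii $r\in(r_{j+1},r_j)$ for which
\[
\|w_j\|_{H^1(S_r)}^2\le2^{j+4}8^{-j}J=E_j
\qquad\text{and}\qquad
\|\psi_+\|_{S_r}^2\le2^{j+4}Y/\kappa .
\]
The interval has length $2^{-j-2}$. By Chebyshev's inequality, each of the two
conditions fails on a set of measure at most $2^{-j-4}$. Thus
$|\mathcal G|\ge2^{-j-3}$.

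Consider the Lipschitz cutoff $\zeta(x)=|\mathcal G\cap(|x|,1)|/|\mathcal G|$. It
equals one on $\Ba_{r_{j+1}}$ and vanishes outside $\Ba_{r_j}$. Almost everywhere,
$|\nabla\zeta|$ equals $1/|\mathcal G|$ if $|x|\in\mathcal G$, and zero otherwise.
Testing the inequality $A\psi\le0$ with $\zeta^2w_{j+1}$ gives
\[
\int a\nabla(\zeta w_{j+1})\cdot\nabla(\zeta w_{j+1})
\le\int w_{j+1}^2\,a\nabla\zeta\cdot\nabla\zeta .
\]
We combine this with (A1) and the Friedrichs inequality on $\Ba_1$. Then we apply
Lemma~\ref{lem:sphere} to $w_j$, noting that $w_{j+1}=(w_j-\delta_j)_+$ and
$w_j\le\psi_+$. The result is
\[
\|w_{j+1}\|_{H^1(\Ba_{r_{j+1}})}^2
\le\frac{2\kappa}{|\mathcal G|^2}\int_{\mathcal G}\|w_{j+1}\|_{S_r}^2\,dr
\le2^8C_14^jY\,e^{-c_1\delta_j^2/E_j}\le8^{-j-1}J .
\]
This proves \eqref{eqn:induct}. Consequently $\psi\le\sum_j\delta_j$ almost everywhere
in $\Ba_{1/2}$. By \eqref{eqn:deltaj},
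$\delta_j\le C2^{-j}\sqrt{j+1}\,\sqrt{J\ln(e+Y/J)}$, and summation gives the first
inequality. The second holds because $Y\le\kappa J$.
\end{proof}

\begin{cor}\label{cor:DG}
If {\rm(A1)} holds in $\Ba_2\subset\R^3$ and $\psi\in H^1(\Ba_2)$ satisfies
$A\psi\le0$, then
\[
\esssup_{\Ba_{1/2}}\psi\le C\sqrt\kappa\,\|\psi_+\|_{\Ba_2}.
\]
\end{cor}

\begin{proof}
We have $J\ln(e+Y/J)\le J+Y$, and Caccioppoli's inequality gives
$J\le C\kappa\|\psi_+\|_{\Ba_2}^2$.
\end{proof}

In \cite[Proposition 1]{BS2} this bound is proved with $\kappa^m$ for every
$m>\frac12$, and it is shown to fail for $m<\frac12$. Corollary~\ref{cor:DG} supplies
the endpoint. What we need below is the following consequence of
Theorem~\ref{thm:local}, together with its classical planar counterpart.

\begin{lem}\label{lem:center}
Let $\Ba=\Ba(x,r)\subset\Omega$, and let $\psi\in H^1(\Ba)$ satisfy $A\psi=0$ in
$\Ba$. Then
\[
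|\psi(x)-\av{\psi}{\Ba}|^2\le C\omega\,r^{2-d}\|\nabla\psi\|_{\Ba}^2 .
\]
\end{lem}

\begin{proof}
By scaling, we may take $\Ba=\Ba_1$ and $\av{\psi}{\Ba}=0$. Then
$\|\psi\|_{H^1(\Ba_1)}\le C\|\nabla\psi\|_{\Ba_1}$. If $d=3$, apply
Theorem~\ref{thm:local} to the continuous functions $\pm\psi$. If $d=2$, choose
$s\in(\frac12,1)$ with $\|\psi\|_{H^1(S_s)}\le2\|\psi\|_{H^1(\Ba_1)}$. The maximum
principle and the Sobolev embedding on the circle give
$|\psi(0)|\le\max_{S_s}|\psi|\le C\|\psi\|_{H^1(S_s)}$.
\end{proof}

\subsection{The higher order Poincar\'e inequality}

Among the nodes at distance at least $2H$ from $\partial\Omega$, choose a maximal
family $\{x_i\}_{i\in\mathcal I}$ with mutual distances at least $H$. The balls
$\Ba^i=\Ba(x_i,2H)$, $i\in\mathcal I$, lie in $\Omega$, and each point belongs to at
most $5^d$ of them. They cover all points at distance at least $3H$ from
$\partial\Omega$. Indeed, such a point is within $H$ of a node, and by maximality that
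node is at distance less than $H$ from the family.

On the remaining boundary strip we use Hardy's inequality for convex domains,
$\|v/\dist(\cdot,\partial\Omega)\|\le2\|\nabla v\|$ \cite{MMP}. Together with the
Poincar\'e inequality on each ball, this gives
\begin{equation}\label{eqn:cover}
\|v\|^2\le CH^2\|\nabla v\|^2+CH^d\sum_{i\in\mathcal I}|\av{v}{\Ba^i}|^2
\qquad\text{for all }v\in V .
\end{equation}

\begin{lem}\label{lem:reduce}
Let $\lambda\ge1$, and let $v\in D(A)$ satisfy
\begin{equation}\label{eqn:means}
H^d\sum_{i\in\mathcal I}|\av{v}{\Ba^i}|^2
\le C\big(\lambda H^2\|v\|_a^2+H^4\|Av\|^2\big).
\end{equation}
Then $\|v\|\le C\lambda H^2\|Av\|$.
\end{lem}

\begin{proof}
By \eqref{eqn:cover} and $\|v\|_a^2\le\|v\|\,\|Av\|$, we have
$\|v\|^2\le C\lambda H^2\|v\|\,\|Av\|+CH^4\|Av\|^2$. Now apply Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $v\in V_f$ and $i\in\mathcal I$. On $\Ba^i$ write $v=\psi+v_0$, where
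$v_0\in H^1_0(\Ba^i)$ and $A\psi=0$. The function $\psi$ minimizes the energy for its
boundary values. This fact and Lemma~\ref{lem:stamp} with $k=0$ give
\[
\|\nabla\psi\|_{\Ba^i}^2\le\int_{\Ba^i}a\nabla v\cdot\nabla v,\qquad
\|v_0\|_{L^\infty(\Ba^i)}\le CH^{2-d/2}\|Av\|_{\Ba^i}.
\]
Since $v(x_i)=0$,
\[
\av{v}{\Ba^i}=\big(\av{\psi}{\Ba^i}-\psi(x_i)\big)
+\big(\av{v_0}{\Ba^i}-v_0(x_i)\big).
\]
Lemma~\ref{lem:center} therefore yields
\[
H^d|\av{v}{\Ba^i}|^2\le C\omega H^2\int_{\Ba^i}a\nabla v\cdot\nabla v
+CH^4\|Av\|_{\Ba^i}^2 .
\]
Summing over $i$ gives \eqref{eqn:means} with $\lambda=\omega$. Thus
$\sigma^2\le C\omega H^2$, and \eqref{eqn:interp} completes the proof.
\end{proof}

\subsection{Choice of the nodes}

We use \cite[Theorem 1.4]{MSS} in the following form. Let $\xi_1,\dots,\xi_m$ be
independent random vectors in a Hilbert space, each taking finitely many values. Then
\begin{equation}\label{eqn:mss}
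\sum_i\mathbb E\,\xi_i\otimes\xi_i\le I
\ \text{ and }\ \max_i\mathbb E\|\xi_i\|^2\le1
\quad\Longrightarrow\quad
\mathbb P\Big(\sum_i\xi_i\otimes\xi_i\le4I\Big)>0 .
\end{equation}
The cited theorem assumes finite dimension, and equality in the first condition. To
reduce to that case, restrict to the span of all values of the $\xi_i$. Then add the
deterministic vectors given by the spectral decomposition of
$I-\sum_i\mathbb E\,\xi_i\otimes\xi_i$.

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Put $\lambda=H/\ve\ge2$, and give $D(A)$ the Hilbert norm
\[
\|v\|_*^2=\lambda H^2\|v\|_a^2+H^4\|Av\|^2 .
\]
For $i\in\mathcal I$ let $b_i=\overline{\Ba(x_i,\ve)}\subset\Ba^i$. For $x\in b_i$,
let $\ell_i(x)\in D(A)$ represent the functional
$v\mapsto H^{3/2}(v(x)-\av{v}{\Ba^i})$. We check the two conditions of
\eqref{eqn:mss}, up to a constant factor.

First, apply Lemma~\ref{lem:stamp} on $\Omega$ with $k=H^{-1/2}\|v\|_{L^6}$. Then
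$|\{|v|>k\}|\le H^3$. With Sobolev's inequality we get
\[
H^3\|v\|_{L^\infty}^2\le C\big(H^2\|\nabla v\|^2+H^4\|Av\|^2\big)\le C\|v\|_*^2 .
\]
Hence $\|\ell_i(x)\|_*\le C$.

Second, the H\"older and Sobolev--Poincar\'e inequalities give
\[
\frac{H^3}{|b_i|}\int_{b_i}|v-\av{v}{\Ba^i}|^2
\le H^3|b_i|^{-1/3}\|v-\av{v}{\Ba^i}\|_{L^6(\Ba^i)}^2
\le C\lambda H^2\|\nabla v\|_{\Ba^i}^2 .
\]
So if the points $\tilde x_i$ are independent and uniformly distributed in $b_i$, then
$\sum_i\mathbb E\,\ell_i(\tilde x_i)\otimes\ell_i(\tilde x_i)\le CI$.

Each map $\ell_i$ is continuous on $b_i$, by the De Giorgi--Nash theorem. We may
therefore replace the uniform distributions by finitely supported ones, at the cost of
increasing $C$ by one. Now \eqref{eqn:mss}, applied to a fixed multiple of the
vectors $\ell_i(\tilde x_i)$, provides points $\tilde x_i\in b_i$ with
\[
H^3\sum_{i\in\mathcal I}|v(\tilde x_i)-\av{v}{\Ba^i}|^2\le C\|v\|_*^2
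\qquad\text{for all }v\in D(A).
\]
Leave the other nodes in place. Every $v\in D(A)$ that vanishes on $\tilde X$
satisfies \eqref{eqn:means}. By Lemma~\ref{lem:reduce},
$\sigma(a,\tilde X)^2\le C\lambda H^2$.
\end{proof}

\subsection{A priori error estimates}

Inserting Theorems~\ref{thm:upper} and~\ref{thm:shift} into
Lemma~\ref{lem:abstract} gives the estimate for the control problem.

\begin{thm}\label{thm:ocp}
Assume {\rm(A1)--(A3)}. Let $(y,p,u)$ solve \eqref{eqn:opt}, and let $(y_H,p_H,u_H)$
solve \eqref{eqn:optH} with the global RPS space. Then
\[
\|y-y_H\|_a+\|p-p_H\|_a\le C(\sqrt\omega\,HR+\delta_U),\qquad
\|u-u_H\|\le C(\omega H^2R+\delta_U),
\]
where $C$ depends only on $\Omega,C_B,L_g,L_h$ and $M_h$. For the displaced nodes of
Theorem~\ref{thm:shift}, the same bounds hold with $H/\ve$ in place of $\omega$.
\end{thm}

In particular, for the planar model problems of Remark~\ref{rem:control}, the total
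error is at most $C(H+H_U)R$ at every contrast.

\section{A Two-Phase Example}\label{sec:example}

This section proves Theorem~\ref{thm:lower}. Here is the plan. We divide the domain
into blocks whose side is about $\sqrt{\ln\kappa}$ node spacings. Each block contains
two interlaced networks of thin wires, held near the potentials $1$ and $-1$. Both
networks reach every node of the block. They are so thin that their capacity is no
larger in order than that of the block. At each node the networks face each other
across a movable gap. We position all gaps so that the solution vanishes at all nodes.

The error is then bounded below by means of the next identity.

\begin{lem}\label{lem:dual}
Let $v\in V_f$, and suppose that $\rho:=Av$ belongs to $V$. Then $v_H:=T_H\rho$
satisfies $a(v-v_H,\rho)=\|\rho\|^2$.
\end{lem}

\begin{proof}
We have $a(v,\rho)=(Av,\rho)=\|\rho\|^2$. By \eqref{eqn:orth},
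$a(v_H,\rho)=(Av_H,Av)=0$.
\end{proof}

Consider first $a\equiv1$. Some open ball of radius $H$ in $\Omega$ contains no node.
Let $v$ be a fixed smooth bump function, scaled to this ball. Then
$\|\nabla\rho\|\le CH^{-1}\|\rho\|$, and Lemma~\ref{lem:dual} gives
$\|\nabla(v-v_H)\|\ge cH\|\rho\|$. This proves the last assertion of
Theorem~\ref{thm:lower}. It also proves \eqref{eqn:lower} for $\kappa$ below any fixed
bound. We may therefore assume that $d=3$ and
\[
M:=\big\lfloor\tfrac12\sqrt{\ln\kappa}\big\rfloor\ge M_0,
\]
where $M_0$ is a large constant depending only on $\Omega$. Put $r=e^{-M^2}$, so that
$\kappa\ge r^{-4}$.

\subsection{Reduction to a lattice}

Since $\Omega$ is bounded and convex, a radial stretching gives a bi-Lipschitz map
$\Phi$ of $\R^3$ with $\Phi((0,1)^3)=\Omega$. Let $\Lambda$ be its bi-Lipschitz
constant, and put
\[
n=\Big\lceil\frac{8\Lambda}{qM}\Big\rceil,\qquad \ell=\frac1{nM}\le\frac q{8\Lambda}.
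\]
Divide the unit cube into cells of side $\ell$. The points $\Phi^{-1}(x_i)$ are at
distance at least $8\ell$ from each other and from the boundary of the cube. Let
$\hat x_i$ be a cell center within distance $\ell$ of $\Phi^{-1}(x_i)$.

Define $\Theta(\hat x_i)=\Phi^{-1}(x_i)-\hat x_i$, and $\Theta=0$ outside the open
cube. This map is $\frac13$-Lipschitz. By Kirszbraun's theorem it extends to $\R^3$
with the same constant. Then $I+\Theta$ is a bi-Lipschitz bijection of $\R^3$ that
fixes the complement of the cube. Hence $\Psi=\Phi\circ(I+\Theta)$ maps the cube onto
$\Omega$, has bi-Lipschitz constant at most $2\Lambda$, and sends $\hat x_i$ to $x_i$.

Now dilate both the cube and $\Omega$ by the factor $nM$, and keep the notation.
Constants still depend only on the original domain. The dilation multiplies the
quotient $\|\nabla(T\rho-T_H\rho)\|/\|\rho\|$ by $nM$. Since
\[
\frac1n\ge\frac12\min\Big\{1,\frac{qM}{8\Lambda}\Big\}
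\ge c\min\{1,q\sqrt{\ln(e\kappa)}\},
\]
it suffices to find $a$ and $\rho\ne0$ on the dilated domain with
\begin{equation}\label{eqn:goal}
\|\nabla(T\rho-T_H\rho)\|\ge cM\|\rho\| .
\end{equation}

The reference cube $(0,nM)^3$ consists of $n^3$ blocks $P$ of side $M$. Each block
consists of unit cells $k+(0,1)^3$, $k\in\Z^3$. We describe sets and functions in the
reference cube and transport them by $\Psi$ without renaming them. Volumes, $L^2$
norms and Dirichlet integrals change only by bounded factors. Balls and means are
taken in reference coordinates, and equations are posed in $\Omega$.

\subsection{The coefficient}

In the cell $k$ consider the diagonal segment
\[
\gamma_k(s)=k+(\tfrac12+s)(1,1,1),\qquad |s|\le\tfrac14 .
\]
Its midpoint is the center of the cell. We call $\gamma_k(-\frac14)$ the positive
junction and $\gamma_k(\frac14)$ the negative junction. Let $t=(t_k)$ be a family of
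parameters $t_k\in[-\frac1{16},\frac1{16}]$, one for each cell.

For each block $P$ we define two connected sets $\Gamma_{P,+}$ and $\Gamma_{P,-}$. The
set $\Gamma_{P,+}$ consists of the unit segments joining positive junctions of
adjacent cells of $P$, and of the stubs $\gamma_k([-\frac14,t_k-\frac1{16}])$ for the
cells of $P$. The set $\Gamma_{P,-}$ is defined in the same way, with the negative
junctions and the stubs $\gamma_k([t_k+\frac1{16},\frac14])$. Thus
\begin{equation}\label{eqn:switch}
\gamma_k(0)\in\Gamma_{P,+}\ \text{ if }t_k=\tfrac1{16},\qquad
\gamma_k(0)\in\Gamma_{P,-}\ \text{ if }t_k=-\tfrac1{16}.
\end{equation}

Both sets are at distance at least $\frac14$ from $\partial P$, and at distance at
least $\frac18$ from each other. To see the latter, note that points of positive unit
segments have two coordinates in $\frac14+\Z$, and points of negative unit segments
have two coordinates in $\frac34+\Z$. All coordinates of positive stubs lie in
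$[\frac14,\frac12]+\Z$, and those of negative stubs in $[\frac12,\frac34]+\Z$. Stubs
of different cells are at least $\frac12$ apart, and the two stubs of one cell are at
least $\frac18$ apart.

Write $j=(P,\pm)$, and let $s_j=\pm1$ be the corresponding sign. In each block choose
Lipschitz functions $\zeta_{P,+}$ and $\zeta_{P,-}$ with values in $[0,1]$ and
disjoint compact supports in $P$. We require that $|\nabla\zeta_j|\le C/M$, and that
$\zeta_j=1$ on at least $cM^3$ cells. In each of those cells place a \emph{pad},
namely the ball of radius $\frac1{32}$ about the junction of sign $s_j$. Let $D_j$ be
the union of these pads, so that $|D_j|\ge cM^3$. The conductors and the coefficient
are
\[
W_j=\{x:\dist(x,\Gamma_j)<r\}\cup D_j,\qquad
a=\begin{cases}\kappa&\text{on }\bigcup_jW_j,\\ 1&\text{elsewhere.}\end{cases}
\]

\begin{lem}\label{lem:cutoff}
There are Lipschitz functions $\chi_j$ with values in $[0,1]$, supported in the block
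of $j$, such that $\chi_j=1$ on $W_j$, $\chi_j=0$ on all other conductors, and
\[
\|\chi_j\|_a^2=\|\nabla\chi_j\|^2\le CM .
\]
They depend continuously on $t$ in the uniform norm.
\end{lem}

\begin{proof}
Let $\vartheta(s)$ equal one for $s\le r$, vanish for $s\ge\frac1{32}$, and be affine
in $\ln s$ in between. Put $\theta_j=\vartheta(\dist(\cdot,\Gamma_j))$. These
functions have disjoint supports. For a single segment of length at most one, the
corresponding cutoff has Dirichlet integral at most
$C/\ln\frac1{32r}\le CM^{-2}$. The function $\theta_j$ is the maximum of at most
$4M^3$ such cutoffs. Hence $\|\nabla\theta_j\|^2\le CM$. Also
$\|\nabla\zeta_j\|^2\le CM$. Define
\[
\chi_{P,\pm}=\theta_{P,\pm}+(1-\theta_{P,+}-\theta_{P,-})\,\zeta_{P,\pm}.
\]
On the tube around $\Gamma_j$ we have $\theta_j=1$. On $D_j$ we have $\zeta_j=1$, and
the functions $\theta$ and $\zeta$ of the opposite sign vanish there. This gives the
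stated values. In particular $\nabla\chi_j=0$ on every conductor, and the energy
bound follows. Continuity in $t$ holds because $\Gamma_j$ moves continuously in the
Hausdorff distance.
\end{proof}

\subsection{A solution that vanishes at the nodes}

Put $\chi=\sum_js_j\chi_j$. Then $|\chi|\le1$, and $\|\nabla\chi\|_P^2\le CM$ for each
block. For a constant $\nu\in(0,1)$, let $v\in V$ solve
\begin{equation}\label{eqn:resolvent}
v+\tau Av=\chi,\qquad \tau=\nu M^2 .
\end{equation}
The weak maximum principle gives $|v|\le1$. We take $M_0\ge\nu^{-1/2}$, so that
$|Av|\le2$.

\begin{lem}\label{lem:sign}
One can choose $\nu$ and $M_0$, depending only on $\Omega$, such that for all $t$ and
all $j$,
\[
|\av{v}{D_j}-s_j|\le\tfrac12\qquad\text{and}\qquad
|v-s_j|\le\tfrac12\ \text{ on }\Gamma_j .
\]
\end{lem}

\begin{proof}
In this proof $C$ is independent of $\nu$. Testing \eqref{eqn:resolvent} with
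$\chi_j^2(v-\chi)$ gives
\[
\int\chi_j^2(v-\chi)^2+\tau\int a\chi_j^2|\nabla v|^2
=\tau\int a\chi_j^2\nabla v\cdot\nabla\chi
-2\tau\int a\chi_j(v-\chi)\nabla v\cdot\nabla\chi_j .
\]
We use $|v-\chi|\le2$, Young's inequality and Lemma~\ref{lem:cutoff}. The right hand
side is then at most $\frac\tau2\int a\chi_j^2|\nabla v|^2+C\tau M$. Restricting the
left hand side to $W_j$, we obtain
\begin{equation}\label{eqn:localenergy}
\|v-s_j\|_{D_j}^2\le C\nu M^3,\qquad
e_j:=\|\nabla v\|_{W_j}\le C\sqrt{M/\kappa}\le C\sqrt M\,r^2 .
\end{equation}
The first bound shows that $|\av{v}{D_j}-s_j|\le C\sqrt\nu$. It also shows that the
mean of $v$ over at least one pad is within $C\sqrt\nu$ of $s_j$. Let
$x^*\in\Gamma_j$ be the center of such a pad.

For $x\in\Gamma_j$ put $m(x)=\av{v}{\Ba(x,r)}$, and note that $\Ba(x,r)\subset W_j$.
The Poincar\'e inequality on the pad gives
\[
|m(x^*)-s_j|\le C\sqrt\nu+Cr^{-3/2}e_j .
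\]
If $x,x'\in\Gamma_j$ and $|x-x'|\le r$, then the two balls share a fixed fraction of
their volume. The Poincar\'e inequality on each of them gives
$|m(x)-m(x')|\le Cr^{-1/2}e_j$. Every $x\in\Gamma_j$ is joined to $x^*$ by a path in
$\Gamma_j$ of length at most $4M$. Using at most $CM/r$ steps along this path, we get
\[
|m(x)-m(x^*)|\le CMr^{-3/2}e_j .
\]
Finally, $\Psi(\Ba(x,r))$ contains a Euclidean ball of radius $r/(2\Lambda)$ about
$\Psi(x)$. On this ball $a=\kappa$, and so $|\Delta v|\le2/\kappa$. The mean value
formula for the Laplacian and the Poincar\'e inequality give
\[
|v(x)-m(x)|\le C\av{|v-m(x)|}{\Ba(x,r)}+Cr^2/\kappa\le Cr^{-1/2}e_j+Cr^2/\kappa .
\]
Adding these three estimates and using \eqref{eqn:localenergy}, we find
\[
|v(x)-s_j|\le C\sqrt\nu+CM^{3/2}e^{-M^2/2}\qquad\text{for all }x\in\Gamma_j .
\]
Choose first $\nu$ small and then $M_0$ large.
\end{proof}

\begin{lem}\label{lem:tune}
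For some $t$, the function $v$ vanishes at all cell centers. In particular
$v\in V_f$.
\end{lem}

\begin{proof}
We indicate the parameter by a superscript. As $t'\to t$, we have
$\chi^{t'}\to\chi^t$ uniformly, and $a^{t'}\to a^t$ boundedly in measure. Subtracting
the two equations \eqref{eqn:resolvent} bounds $\|v^{t'}-v^t\|_{H^1}$ by a fixed
multiple of
\[
\|\chi^{t'}-\chi^t\|+\|(a^{t'}-a^t)\nabla v^t\| ,
\]
which tends to zero. The functions $v^t$ are locally equicontinuous, by the De
Giorgi--Nash theorem at fixed $\kappa$. Therefore $F_k(t)=v^t(\gamma_k(0))$ is
continuous in $t$.

By \eqref{eqn:switch} and Lemma~\ref{lem:sign}, $F_k>0$ on the face $t_k=\frac1{16}$
of the parameter cube, and $F_k<0$ on the opposite face. The Poincar\'e--Miranda
theorem \cite{Ku} states that continuous functions with these signs have a common
zero.
\end{proof}

\subsection{Lower bounds for the error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
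Fix $t$ as in Lemma~\ref{lem:tune}. Let $\rho=Av=(\chi-v)/\tau\in V$ and
$v_H=T_H\rho$.

We first bound $\|\rho\|$ from below. In each block $P$, the means of $v$ over
$D_{P,+}$ and $D_{P,-}$ differ by at least one. One of them therefore differs from
$\av{v}{P}$ by at least $\frac12$. Hence
\[
cM^3\le\|v-\av{v}{P}\|_P^2\le CM^2\|\nabla v\|_P^2 .
\]
Summing over the blocks and using $|v|\le1$, we get
\[
cn^3M\le\|v\|_a^2=(v,\rho)\le C(nM)^{3/2}\|\rho\| .
\]
Thus $\|\rho\|\ge cn^{3/2}M^{-1/2}$.

Next, Galerkin orthogonality gives $a(v-v_H,v)=\|v-v_H\|_a^2\ge0$. Moreover
$\nabla\chi=0$ wherever $a\ne1$. By Lemma~\ref{lem:dual},
\[
\tau\|\rho\|^2=a(v-v_H,\chi-v)\le a(v-v_H,\chi)=(\nabla(v-v_H),\nabla\chi)
\le Cn^{3/2}M^{1/2}\|\nabla(v-v_H)\| .
\]
Since $\tau=\nu M^2$, the two estimates give $\|\nabla(v-v_H)\|\ge cM\|\rho\|$. This
is \eqref{eqn:goal}.
\end{proof}

The example shows that neither power of $\omega$ in Theorem~\ref{thm:ocp} can be
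improved for quasi-uniform nodes, as long as $\omega H^2\le1$.

\begin{thm}\label{thm:ocplower}
Let $d=3$, and let $X$, $\kappa$ and $a$ be as in Theorem~\ref{thm:lower}. Consider
the model problem with the global RPS space.
\begin{enumerate}
\item If $0\in K_H\subset K$, there are data $f,y_d\in L^2(\Omega)$ with $R=1$,
$\delta_U=0$ and
\[
\|\nabla(y-y_H)\|+\|u-u_H\|\ge c\min\{1,q\sqrt{\ln(e\kappa)}\}.
\]
\item If $K_H=K=L^2(\Omega)$, there are data $f,y_d\in L^2(\Omega)$ with $R=1$ and
\[
\|u-u_H\|\ge c\min\{1,q^2\ln(e\kappa)\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
For the first claim, take $\rho$ from Theorem~\ref{thm:lower} with $\|\rho\|=1$. Put
$f=\rho$ and $y_d=T\rho$. The exact solution is $u=0$, $y=y_d$, $p=0$. By
\eqref{eqn:ysplit},
\[
\|\nabla(T\rho-T_H\rho)\|\le\|\nabla(y-y_H)\|+C_F\|u-u_H\| .
\]

For the second claim, let $\rho$ be a unit eigenfunction of $T-T_H$ for the eigenvalue
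$\eta^2$. Put $f=T\rho$ and $y_d=-\rho$. Then $y=0$ and $p=-u=T\rho$. The discrete
system reads $y_H=T_H(u_H-u)$ and $u_H=-T_H(y_H+\rho)$. Therefore
\[
(I+T_H^2)(u_H-u)=(T-T_H)\rho=\eta^2\rho ,
\]
and so $\|u-u_H\|\ge\eta^2/(1+C_F^4)$. Theorem~\ref{thm:lower} bounds $\eta$ from
below.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have found the exact worst-case dependence on the contrast of the global RPS method
with quasi-uniform nodes, for the elliptic equation and for the associated control
problem. There is no dependence in two dimensions. In three dimensions the bound for
the energy error carries the factor $\sqrt{\ln(e\kappa)}$, and the bound for the
control carries its square. Both factors are sharp, and both disappear for suitably
displaced nodes.

Two matters are not settled here. First, all results concern the global basis. We make
no claim about the patch size that a localized basis needs at high contrast. Second,
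Theorem~\ref{thm:shift} is an existence statement. It would be useful to find the
displaced nodes by local computations.

\end{document}
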